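# A SHORT PROOF OF A GENERIC RESULT IN MINIMAX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a maximum of $n$ continuous functions on a complete metric space, where the maximum is bounded below. Zaslavski proved that for an open dense set of such problems, in the topology of uniform convergence, one function exceeds all the others by a fixed amount wherever the cost is close enough to its infimum. We prove this with one explicit perturbation and no variational principle. The same perturbation shows that the exceptional set is porous, and it recovers his theorem on strong well-posedness outside a σ-porous set.

2020 *Mathematics Subject Classification.* 49J35, 54E52.

*Key words and phrases.* Active index, minimax problem, porous set, well-posedness.

## 1. Introduction

This note concerns the typical behavior of the problem

$$\max\{f_1(x),\dots,f_n(x)\}\to\min,\quad x\in X.$$

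Here $X$ is a complete metric space, the functions $f_i$ are continuous, and their maximum is bounded below. Problems are compared in the uniform distance. Zaslavski [9, Theorem 4.1] showed that, for an open dense set of problems, a single $f_j$ exceeds the other functions by a positive constant at all points of nearly minimal cost. He also showed [9, Theorem 3.1] that the problems outside a σ-porous set are strongly well-posed. Thus a typical problem has one solution, and only one function attains the maximum there.

The difficult part of the first theorem is density. The proof in [9] obtains a nearby well-posed problem from the variational principle of [8] and rebuilds the functions around its minimizer with a cut-off. It then proves that the rebuilt problem is again well-posed, and passes from the minimizer to approximate minimizers by continuity. Another route to a unique solution and a unique active index, in the sense of Baire category, is through generic well-posedness of sup-inf problems [4, 6], with one variable ranging over a finite set. The proof in [4] rests on a generic single-valuedness theorem for set-valued mappings.

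Our proof of density never needs a minimizer. We add a constant to one function, and then subtract from all the functions twice the resulting increase of their maximum. The new cost is given by an exact formula, and one inequality completes the argument (Proposition 3.1). If a distance penalty is included, the same inequality also gives the well-posedness theorem. Both theorems are therefore proved here in full, using no outside result except Cantor's intersection theorem.

The remaining ingredients are known. Penalizing around an approximate minimizer to shrink the sublevel sets is the method of Deville, Godefroy and Zizler [1], developed for porosity by Deville and Revalski [2]. A truncated distance penalty and the openness argument both appear in [9]. The inclusion in (2.1) is standard (see [7, Lemma 2.2]), and Proposition 2.1 is a form of the criterion of Furi and Vignoli [3]. Our contribution is the perturbation described above. It also improves the size of the exceptional set in [9, Theorem 4.1] from nowhere dense to porous.

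We use porosity in the same sense as [9]. Let $B_d(y,r)$ denote a closed ball in a metric space $(Y,d)$. A set $E\subset Y$ is *porous* if, for some $\alpha\in(0,1]$ and $r_0>0$, every ball $B_d(y,r)$ with $0<r\le r_0$ contains a ball $B_d(z,\alpha r)$ disjoint from $E$. A countable union of porous sets is *σ-porous*.

## 2. Well-posedness of minimax problems

Fix a nonempty complete metric space $(X,\rho)$ and an integer $n\ge1$. For $f=(f_1,\dots,f_n):X\to\mathbb R^n$ write $\hat f=\max\{f_1,\dots,f_n\}$. Let $\mathcal M$ consist of the continuous maps $f$ for which $\hat f$ is bounded below. Put

$$\|f-g\|=\sup_{x\in X}\max_i|f_i(x)-g_i(x)|,\qquad d(f,g)=\frac{\|f-g\|}{1+\|f-g\|},$$

with $d(f,g)=1$ when $\|f-g\|=\infty$. The sets $\{h:\|h-f\|\le t\}$, $t>0$, form a base of neighborhoods of $f$ in $(\mathcal M,d)$.

For $f\in\mathcal M$ and $t>0$ let

$$S(f,t)=\{x\in X:\ \hat f(x)\le\inf\hat f+t\}.$$

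These sets are nonempty and closed, and they shrink as $t$ decreases.

If $g,h\in\mathcal M$ and $\|h-g\|\le t$, then $|\hat h-\hat g|\le t$ on $X$. Hence

$$|\inf\hat h-\inf\hat g|\le t\qquad\text{and}\qquad S(h,t)\subset S(g,3t).\tag{2.1}$$

Indeed, $x\in S(h,t)$ gives $\hat g(x)\le\hat h(x)+t\le\inf\hat h+2t\le\inf\hat g+3t$.

Following [5, 9], we call $f\in\mathcal M$ *strongly well-posed* if $\hat f$ has a unique minimizer $x_f$ and, for every $\epsilon>0$, there are $\delta>0$ and a neighborhood $\mathcal V$ of $f$ such that

$$\rho(z,x_f)\le\epsilon\quad\text{and}\quad|\hat h(z)-\hat f(x_f)|\le\epsilon\qquad\text{for all }h\in\mathcal V,\ z\in S(h,\delta).$$

**Proposition 2.1.** *If $f\in\mathcal M$ and $\operatorname{diam}S(f,t)\to0$ as $t\to0^+$, then $f$ is strongly well-posed.*

*Proof.* The set of minimizers of $\hat f$ is $\bigcap_{t>0}S(f,t)$, which is a single point $x_f$ by Cantor's theorem. Given $\epsilon>0$, take $t\in(0,\epsilon/2]$ with $\operatorname{diam}S(f,3t)\le\epsilon$. Suppose that $\|h-f\|\le t$ and $z\in S(h,t)$. By (2.1), both $z$ and $x_f$ lie in $S(f,3t)$, so $\rho(z,x_f)\le\epsilon$. Also by (2.1), $|\hat h(z)-\inf\hat f|\le2t\le\epsilon$. □

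## 3. A perturbation result

We say that $g\in\mathcal M$ *has margin* $t>0$ if there is an index $j$ such that

$$g_j(x)>g_i(x)+t\qquad\text{for all }x\in S(g,t)\text{ and all }i\ne j.$$

**Proposition 3.1.** *Let $f\in\mathcal M$, $t>0$ and $k\ge1$. Then there is $g\in\mathcal M$ with margin $t$ such that*

$$\|g-f\|\le6t\qquad\text{and}\qquad\operatorname{diam}S(g,t)\le2/k.$$

*Proof.* Choose $a\in X$ with $\hat f(a)<\inf\hat f+t$, and $j$ with $f_j(a)=\hat f(a)$. Define continuous functions

$$b=\max\{0,\ f_j+3t-\hat f\},\qquad p=2t\min\{1,\ k\rho(\cdot,a)\}.$$

Then $0\le b\le3t$, $0\le p\le2t$, $b(a)=3t$ and $p(a)=0$. Set

$$g_j=f_j+3t-2b+p,\qquad g_i=f_i-2b+p\quad(i\ne j).$$

The bounds on $b$ and $p$ give $\|g-f\|\le6t$, so $g\in\mathcal M$. Since $\max\{\hat f,f_j+3t\}=\hat f+b$, we have

$$\hat g=\hat f-b+p.$$

For $x\in S(g,t)$ it follows that

$$\hat f(x)-b(x)+p(x)\le\hat g(a)+t=\hat f(a)-2t<\hat f(x)-t,$$

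that is,

$$b(x)>t+p(x).\tag{3.1}$$

In particular $b(x)>t>0$. Therefore, for $i\ne j$,

$$g_j(x)-g_i(x)\ge f_j(x)+3t-\hat f(x)=b(x)>t,$$

and $g$ has margin $t$. Since $b\le3t$, inequality (3.1) also gives $p(x)<2t$. Hence $\rho(x,a)<1/k$, which proves the bound on the diameter. □

## 4. Main results

As in [9], let $\mathcal F_0$ be the set of those $f\in\mathcal M$ for which there exist $\delta,\epsilon>0$ and an index $j$ such that, for all $x\in X$,

$$\hat f(x)<\inf\hat f+\delta\quad\Longrightarrow\quad f_j(x)>f_i(x)+\epsilon\ \text{ for all }i\ne j.\tag{P1}$$

Equivalently, $f$ has some margin $t>0$. Indeed, (P1) gives every margin $t<\min\{\delta,\epsilon\}$, and margin $t$ gives (P1) with $\delta=\epsilon=t$.

**Proposition 4.1.** *If $g,h\in\mathcal M$, $g$ has margin $3t$ and $\|h-g\|\le t$, then $h$ has margin $t$.*

*Proof.* Let $j$ be the index given by the margin of $g$. By (2.1), $S(h,t)\subset S(g,3t)$. On this set, $h_j-h_i\ge g_j-g_i-2t>t$ for $i\ne j$. □

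The main theorem of [9] now follows.

**Theorem 4.1.** *$\mathcal F_0$ is open and dense in $(\mathcal M,d)$.*

*Proof.* It is open by Proposition 4.1. It is dense by Proposition 3.1, in which $t$ may be arbitrarily small. □

Keeping track of the constants gives the next theorem, which contains [9, Theorem 3.1].

**Theorem 4.2.** *The set $\mathcal M\setminus\mathcal F_0$ is porous in $(\mathcal M,d)$. Moreover, there is a set $\mathcal F\subset\mathcal F_0$ such that $\mathcal M\setminus\mathcal F$ is σ-porous and every $f\in\mathcal F$ is strongly well-posed.*

*Proof.* For each integer $k\ge1$ let

$$\mathcal G_k=\{h\in\mathcal F_0:\ \operatorname{diam}S(h,t)\le2/k\text{ for some }t>0\}.$$

Given $f\in\mathcal M$ and $r\in(0,1]$, put $t=r/19$. Proposition 3.1, applied with $3t$ in place of $t$, gives $g$ with margin $3t$, $\|g-f\|\le18t$ and $\operatorname{diam}S(g,3t)\le2/k$.

If $d(h,g)\le r/20$, then $\|h-g\|\le r/(20-r)\le t$. Hence $h\in\mathcal G_k$ by Proposition 4.1 and (2.1), and $d(h,f)\le\|h-f\|\le19t=r$. Thus

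$$B_d(g,r/20)\subset B_d(f,r)\cap\mathcal G_k.$$

So $\mathcal M\setminus\mathcal G_k$ is porous, and so is its subset $\mathcal M\setminus\mathcal F_0$. The set $\mathcal F=\bigcap_{k\ge1}\mathcal G_k$ has σ-porous complement, and its elements are strongly well-posed by Proposition 2.1. □

Evaluating (P1) at a minimizer gives the conclusions of [9, Corollaries 4.1 and 4.2].

**Corollary 4.1.** *For every $f\in\mathcal F_0$ there are $\epsilon>0$ and an index $j$ such that $f_j(x)>f_i(x)+\epsilon$ whenever $x$ minimizes $\hat f$ and $i\ne j$.*

**Corollary 4.2.** *If $f\in\mathcal F_0$ is strongly well-posed, then $\hat f$ has a unique minimizer $x_f$, and exactly one index $j$ satisfies $f_j(x_f)=\hat f(x_f)$. In particular, this conclusion holds for all $f$ outside a σ-porous subset of $\mathcal M$.*

**Remark 4.1.** The completeness of $X$ was used only in Proposition 2.1, and the penalty $p$ only to bound diameters. Taking $p=0$ and omitting the diameter conditions therefore proves Theorem 4.1, and the porosity of $\mathcal M\setminus\mathcal F_0$, for an arbitrary nonempty topological space $X$.
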